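# The Limits of XEU on Coherent Lower Probabilities – A Sharp Bound for Maxmin Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier and Pomeret-Coquot [2024] introduce XEU, an expected utility based on algebraic mass functions, and show that restricted uniformity is sufficient for a decision rule to have an XEU-representation. We ask how much more XEU can do for rules that evaluate an act by its set of possible utility distributions. We construct coherent lower probabilities whose cores project arbitrarily close to any given credal set and to the largest credal set with the same lower envelope, yet which give the same XEU to every act that factors through the projection. This holds for every expectation domain, under the minimum and recursive conventions for non-unique mass functions. Consequently, restricted uniformity is also necessary for continuous rules of this kind that are defined on all coherent lower probabilities. For maxmin expected utility on that domain, the Choquet integral has the least worst-case regret of all XEU rules. On the worst scale of $n+1$ utility degrees in $[0,1]$, this regret is exactly $(1-1/n)^n$, which tends to $1/e$.

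## 1 INTRODUCTION

Algebraic versions of expected utility aim to cover many decision rules with one formula. The GEU of Chu and Halpern [2004] covers the uniform rules that respect utility. Fargier and Pomeret-Coquot [2024] go further by summing over the masses of a capacity, taken in an arbitrary commutative monoid. Their XEU captures the Choquet and Sugeno integrals, and their representation theorem applies to every rule that satisfies restricted uniformity.

Maxmin expected utility [Gilboa and Schmeidler, 1989] over the core of a lower probability is missing from their list. It agrees with the Choquet integral for 2-monotone capacities [Schmeidler, 1986], but not in general. One might hope to represent it, or at least to approach it, with a richer expectation domain. The operators and the final order are almost unconstrained, and XEU is already known to capture some rules that violate restricted uniformity.

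This paper shows that, in the worst case, this freedom brings nothing. We work with finite utility scales, with rules defined on all coherent lower probabilities, and with the conventions of Definition 2 for non-unique mass functions. There are three results.

- For any credal set $K_0$, all the credal sets that contain $K_0$ and share its lower envelope can be approximately realized on one state space, in a way that no XEU rule can distinguish (Theorem 2).
- For continuous rules based on credal sets, this determines the least regret of an XEU rule within a factor of two. It does so exactly if the rule is monotone under inclusion (Theorem 3). The converse of the representation theorem follows for all these continuous rules.
- For maxmin expected utility, the Choquet integral is an optimal XEU rule on every finite scale. The supremum of its regret over scales in $[0,1]$ is $1/e$ (Theorem 4).

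Section 2 recalls the framework and the related work. Section 3 gives the construction, and Section 4 applies it to decision rules. Proofs are gathered in the Appendix.

## 2 BACKGROUND AND MOTIVATIONS

### 2.1 ALGEBRAIC MASS FUNCTIONS AND XEU

A decision problem consists of a finite state space $\Omega$, a finite set of acts $\chi$ mapping states to outcomes, a utility function $u$ with values in a set $U$, and a capacity $\mu:2^\Omega\to[0,1]$.

**Definition 1** (Fargier and Pomeret-Coquot [2024]). *An extended expectation domain is a tuple $(U^*,W^*,V^*,\boxplus,\mathbf f,\oplus,\otimes)$ in which:*

- *$(W^*,\boxplus)$ is a commutative monoid whose underlying set contains $[0,1]$;*
- *$U^*\supseteq U$, and $\mathbf f$ maps multisets over $U^*$ to $U^*$, with $\mathbf f(\{x\})=x$;*
- *$V^*$ carries a reflexive relation $\succeq$ and an associative, commutative operation $\oplus$;*
- *$\otimes$ maps $W^*\times U^*$ to $V^*$.*

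*A mass function of $\mu$ is a map $m:2^\Omega\to W^*$ such that $\mu(A)=\boxplus_{B\subseteq A}m(B)$ for all $A$. It gives an act the value*

$$\mathrm{XEU}_m(\chi)=\bigoplus_{B\subseteq\Omega}m(B)\otimes\mathbf f(u(\chi(B))),$$

*where $u(\chi(B))$ is the multiset of utilities obtained on $B$.*

We omit the orders on $U^*$ and $W^*$, which play no role here. If $\boxplus$ is a group law, $m$ is unique. Otherwise, Fargier and Pomeret-Coquot take the minimum of $\mathrm{XEU}_m(\chi)$ over all mass functions. Our lower bounds allow more.

**Definition 2** (XEU rule). *An XEU rule is an extended expectation domain together with one of the following conventions.*

*(a) $\mathrm{XEU}(\chi)$ is a fixed function, such as the minimum, of the set $\{\mathrm{XEU}_m(\chi): m\text{ is a mass function of }\mu\}$.*

*(b) $\mathrm{XEU}(\chi)=\mathrm{XEU}_m(\chi)$, where $m$ is computed by the recursion $m(\emptyset)=0$, $m(A)=\mu(A)\boxminus\big(\boxplus_{B\subsetneq A}m(B)\big)$, for some fixed binary operation $\boxminus$.*

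Convention (b) covers both the ordinary and the qualitative Möbius transform. Some convention is needed: in a suitable monoid, $m(\emptyset)$ absorbs arbitrary labels attached to the other masses, so masses picked by hand could carry the names of the states and the whole table of $\mu$.

An XEU rule *represents* a decision rule if the two rank acts identically in every problem of the latter's domain. An act induces the capacity $\mu_\chi(S)=\mu(\{\omega:u(\chi(\omega))\in S\})$ on $U$. A rule satisfies *restricted uniformity* if, within each problem, the comparison of two acts depends only on their induced capacities.

**Theorem 1** (Fargier and Pomeret-Coquot [2024, Theorem 4]). *Restricted uniformity implies the existence of an XEU-representation.*

The converse fails in general. Under total ignorance on three states, the utility vectors $(0,0,1)$ and $(0,1,1)$ induce the same capacity. Laplace's rule, which is an XEU rule, separates them. A lower bound against XEU must therefore hide much more than the induced capacity.

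### 2.2 CREDAL SETS

A *credal set* on a finite set $X$ is a nonempty closed convex set $K$ of probability measures. We write $p(g)$ for the expectation of $g$ under $p$. The Hausdorff distance associated with total variation is

$$d(K,K')=\max_{g:X\to[0,1]}\Big|\max_{p\in K}p(g)-\max_{p\in K'}p(g)\Big|.$$

The *lower envelope* of $K$ is $S\mapsto\min_{p\in K}p(S)$. Capacities of this form are called *coherent lower probabilities*. The *core* of a capacity is the set of probability measures that dominate it on all events.

**Definition 3** (Event closure). *The event closure $K^*$ of $K$ is the core of its lower envelope. It is the largest credal set with that envelope.*

**Example 1.** On $U=\{0,\frac12,1\}$, let $K$ contain the distributions with mean at least $\frac12$. The only proper event with positive lower probability is $\{\frac12,1\}$, and $K^*=\{p:p(\{0\})\le\frac12\}$. The least expected utility is $\frac12$ over $K$ and $\frac14$ over $K^*$.

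This loss of information is classical [Walley, 1991]. Škulj [2016] bounds the error made when a lower prevision is specified on finitely many gambles, and Montes et al. [2018] approximate coherent lower probabilities by 2-monotone ones. These works concern particular approximation schemes. To our knowledge, no quantitative lower bound valid for all XEU rules has been published.

## 3 HIDING A CREDAL SET FROM EVERY XEU RULE

**Theorem 2.** *Let $K_0$ be a credal set on a finite set $X$, and let $\varepsilon_0>0$. There exist a finite set $\Omega$, a map $\varphi:\Omega\to X$ and, for each credal set $K$ with $K_0\subseteq K\subseteq K_0^*$, a coherent lower probability $\mu_K$ on $\Omega$, such that:*

1. *the image of $\operatorname{core}(\mu_K)$ under $\varphi$ is within distance $\varepsilon_0$ of $K$;*
2. *for every XEU rule and every act that factors through $\varphi$, the XEU of the act under $\mu_K$ does not depend on $K$.*

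The proof has two ingredients. The first is a change of capacity that XEU cannot detect. The second is a coherent capacity in which small changes of this kind switch linear constraints on the core on and off.

### 3.1 TWISTS

**Definition 4** (Twist). *Let $T=\{1,2,3,4\}\subseteq\Omega$, and let $\tau$ exchange $2$ and $3$. For $A\subseteq\Omega\setminus T$ and $S\subseteq T$, put*

$$\Phi(A\cup S)=\begin{cases}A\cup\tau S&\text{if }|S|=2,\\A\cup S&\text{otherwise.}\end{cases}$$

*A function $\mu:2^\Omega\to[0,1]$ with $\mu(\emptyset)=0$ is twistable at $T$ if, for every such $A$:*

- *$\mu(A\cup\{a\})$ is the same for all $a\in T$;*
- *$\mu(A\cup S)=\mu(A\cup(T\setminus S))$ whenever $|S|=2$.*

Nothing is required of events containing three elements of $T$, so $\mu\circ\Phi$ need not be isomorphic to $\mu$. The idea of an undetectable local twist is borrowed from Cai et al. [1992]. Definitions 1 and 2 make sense without monotonicity, and we use them in that generality in the next lemma.

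**Lemma 1.** *If $\mu$ is twistable at $T$, every XEU rule gives an act constant on $T$ the same value under $\mu$ and under $\mu\circ\Phi$.*

### 3.2 THE CONSTRUCTION

Fix $0<\varepsilon\le\frac18$ and $\kappa\in K_0$, and put $k=|X|$. The constraints to be switched are indexed by the finite, nonempty set

$$F=\{y:X\to\varepsilon\mathbb Z\cap[-1,1]\ :\ p(y)\le-3\varepsilon\text{ for all }p\in K_0\}.$$

Let $N$ be a large integer and $\rho=N^{-1/8}$. For each $y\in F$, create two *quartets* $T_{y,+}$ and $T_{y,-}$. A quartet consists of four states, called *tags* and numbered $1,2,3,4$. Attach to each quartet $T$ three *blocks* $(T,1),(T,2),(T,3)$ of $N$ new indices each. The six blocks belonging to $y$ form the *group* $I_y$. Let $I$ be the union of the groups.

**Definition 5** (States). *The space $\Omega$ is the disjoint union of:*

- *the set $\Omega_0$ of pairs $(x,\xi)\in X\times\{-1,1\}^I$ such that, for every $y\in F$, the average of $\xi$ on $I_y$ is within $\rho^2$ of $\rho y(x)$;*
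- *the set $\Omega_1$ of vectors $\xi\in\{-1,1\}^I$ with sum zero on every group;*
- *the set of tags.*

*The map $\varphi$ sends $(x,\xi)$ to $x$, and all other states to one fixed element of $X$.*

For an index $i$ in block $(T_{y,s},j)$, let $H_i$ consist of the states of $\Omega_0\cup\Omega_1$ with $\xi_i=1$, together with the whole of every quartet $T_{y',s'}$ such that

$$(s'\ne s\text{ and }j\le2)\qquad\text{or}\qquad(s'=s,\ y'\ne y\text{ and }j=1).$$

Thus $H_i$ contains no tag of its own quartet. Put $R_1=\{1\}$, $R_2=\{2\}$ and $R_3=\{3,4\}$.

**Definition 6** (Tests). *For $i$ in block $(T,j)$, the tests of index $i$ are the events $H_i\cup R$ with $R\subseteq T$ and $|R|=|R_j|$. The reference test is $D_i=H_i\cup R_j$.*

The tags have been placed so that the following holds.

> **Balance.** For every $y$, each state outside $\Omega_0$ belongs to $D_i$ for exactly half of the indices $i\in I_y$.

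Indeed, a tag is counted in two blocks of the quartet of $y$ with the opposite sign, and in one block of the quartet with its own sign. Averaging the inequalities $P(D_i)\le\frac12$ over $I_y$ will therefore bound the expectation of $y$.

Let $\mathcal P_0$ be the set of probability measures that give at most $\frac12$ to every test and at least $1-\varepsilon$ to $\Omega_0$. Write $\bar\mu_0(D)=\max_{P\in\mathcal P_0}P(D)$.

To lift a distribution from $X$ to $\Omega$, first fix $x$ and draw independent signs $\xi_i$, with mean $\rho y(x)$ for $i\in I_y$. Let $\Lambda_x$ be the law of $(x,\xi)$ conditioned on lying in $\Omega_0$. Then put

$$\hat p(x)=(1-\varepsilon)p(x)+\varepsilon/k,\qquad P_p=\sum_x\hat p(x)\Lambda_x.$$

The main step is that, for $p\in K_0^*$, only subsets of tests can witness that a measure near $P_p$ lies outside $\mathcal P_0$.

**Lemma 2.** *There is $\gamma\in(0,\varepsilon/128]$, independent of $N$, with the following property for all large $N$. For every $p\in K_0^*$ and every nonempty event $D$, either*

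$$\bar\mu_0(D)\ge\min\{1,P_p(D)+\gamma\},$$

*or $D$ is contained in a test and $\bar\mu_0(D)=\frac12$.*

We now relax some tests. A *setting* declares each quartet on or off. Table 1 lists the *firm* tests of a setting, and all other tests are *loose*.

| Block | Quartet on | Quartet off |
|---|---|---|
| $(T,1)$ | $\{1\}$ | $\{1\}$ |
| $(T,2)$ | $\{2\}$ | $\{2\}$ |
| $(T,3)$ | $\{1,2\},\{3,4\}$ | $\{1,3\},\{2,4\}$ |

Table 1: The sets $R$ for which $H_i\cup R$ is firm.

Let $Y$ consist of the tags and the vectors of $\Omega_1$ that are constant on blocks. Put $\delta=1/(6|Y|)$. Note that $\delta$ does not depend on $N$.

**Definition 7** (Set function of a setting). *In a setting $O$, an event $D$ is raised if some loose test $D'$ satisfies $D\subseteq D'$ and $D\cap Y=D'\cap Y$. Put*

$$\bar\mu_O(D)=\begin{cases}\max\{\bar\mu_0(D),\ (1-\gamma)P_\kappa(D)+\gamma(\frac12+\delta)\}&\text{if }D\text{ is raised,}\\\bar\mu_0(D)&\text{otherwise,}\end{cases}$$

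*and $\mu_O(B)=1-\bar\mu_O(\Omega\setminus B)$.*

We identify a subset $G\subseteq F$ with the setting in which both quartets of $y$ are on if $y\in G$, and both are off otherwise. The next three statements hold for all large $N$.

**Proposition 1.** *For every XEU rule, an act that factors through $\varphi$ has the same value under all the $\mu_O$.*

**Proposition 2.** *For every $G\subseteq F$, $\mu_G$ is a coherent lower probability.*

**Proposition 3.** *Let $K_0\subseteq K\subseteq K_0^*$ be a credal set, and let $G=\{y\in F:\max_{p\in K}p(y)\le-3\varepsilon\}$. The image of $\operatorname{core}(\mu_G)$ under $\varphi$ is within distance $12\varepsilon$ of $K$.*

Theorem 2 follows on choosing $12\varepsilon\le\varepsilon_0$ and taking $\mu_K=\mu_G$.

## 4 OPTIMAL XEU-APPROXIMATIONS OF DECISION RULES

### 4.1 CONTINUOUS CREDAL RULES

Fix a finite scale $U\subseteq[0,1]$. In this section, the domain of a rule consists of all problems with utilities in $U$ and a coherent lower probability $\mu$. Let $K_\chi$ be the set of laws of $u\circ\chi$ under the measures of $\operatorname{core}(\mu)$. By coherence, its lower envelope is $\mu_\chi$, so $K_\chi^*=\operatorname{core}(\mu_\chi)$.

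**Definition 8** (Credal rule and regret). *A continuous credal rule ranks acts by $V(K_\chi)$, where $V$ is a real function on the credal sets on $U$ that is continuous for $d$. The regret of an XEU rule with respect to $V$ is the infimum of the $r\ge0$ such that, in every problem,*

$$V(K_\chi)>V(K_{\chi'})+r\quad\Longrightarrow\quad\mathrm{XEU}(\chi)\succ\mathrm{XEU}(\chi').$$

Here $\succ$ is the strict part of $\succeq$. A representation has regret zero. Put

$$\Delta^+=\sup_K\big(V(K)-V(K^*)\big),\qquad\Delta^-=\sup_K\big(V(K^*)-V(K)\big).$$

Both numbers are nonnegative, since $K^{**}=K^*$.

**Theorem 3.** *For a continuous credal rule, every XEU rule has regret at least $\max(\Delta^+,\Delta^-)$, and some XEU rule has regret at most $\Delta^++\Delta^-$. If $V$ is increasing or decreasing under inclusion, the least regret is therefore exactly $\sup_K|V(K)-V(K^*)|$.*

The exact value applies to every worst-case rule $V(K)=\min_{p\in K}\Psi(p)$ with $\Psi$ continuous. Examples are the worst-case versions of expected utility, of mean–variance criteria, and of rank-dependent utility with a continuous distortion.

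**Corollary 1.** *A continuous credal rule is represented by an XEU rule if and only if $V(K)=V(K^*)$ for all $K$. In that case it satisfies restricted uniformity.*

For these rules, the hypothesis of Theorem 1 thus cannot be weakened.

### 4.2 MAXMIN EXPECTED UTILITY

Maxmin expected utility is the rule $V(K)=\min_{p\in K}\sum_{x\in U}x\,p(x)$. Write $U=\{x_0<\dots<x_n\}$, with $n\ge1$, and $a_j=x_n-x_j$. The Choquet integral has an exact XEU-representation [Fargier and Pomeret-Coquot, 2024, Proposition 3].

**Theorem 4.** *The least regret of an XEU rule with respect to maxmin expected utility is*

$$\Delta_U=\max_{0\le r<n}\ a_r\sum_{j<r}\Big(1-\frac{a_{j+1}}{a_j}\Big),$$

*and the Choquet integral attains it. The maximum of $\Delta_U$ over scales of $n+1$ degrees in $[0,1]$ is $(1-1/n)^n$. Its supremum over all finite scales is $1/e$.*

| Number of utility degrees | 2 | 3 | 4 | 5 | $\to\infty$ |
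|---|---|---|---|---|---|
| Least regret on the worst scale | $0$ | $1/4$ | $8/27$ | $81/256$ | $1/e$ |

Table 2: The best XEU-approximation of maxmin expected utility.

**Example 2.** On the scale of Example 1, the proof yields two coherent lower probabilities and two acts. The maxmin values of the acts are arbitrarily close to $(\frac12,\frac14)$ under the first capacity and to $(\frac14,\frac12)$ under the second. Every XEU rule returns the same pair of values in both problems.

## 5 CONCLUSION

Algebraic mass functions reveal more about an act than its induced capacity. For continuous credal rules, that extra information does not make any further rule representable. For those that are monotone under inclusion, it does not even reduce the worst-case regret. Approaching maxmin expected utility more closely than the Choquet integral does requires either a smaller class of capacities or a formula other than XEU.

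Two questions remain. Our state spaces are very large, and the compactness argument behind Lemma 2 gives no explicit bound on their size, so the least regret for a given number of states is open. A factor of two also remains in Theorem 3 for rules that are not monotone under inclusion, such as $\alpha$-maxmin.

# A PROOFS FOR SECTION 3 (HIDING A CREDAL SET FROM EVERY XEU RULE)

**Lemma 1** (Twists preserve XEU).

*Proof.* Let $m$ be a mass function of $\mu$. We show that $m\circ\Phi$ is a mass function of $\mu'=\mu\circ\Phi$. Write $+$ for $\boxplus$; no cancellation will be used. Fix $A\subseteq\Omega\setminus T$ and put $M_S=\sum_{B\subseteq A}m(B\cup S)$. Then

$$\mu(A\cup S)=\sum_{R\subseteq S}M_R.$$

Passing to $m\circ\Phi$ replaces $M_R$ by $M_{\tau R}$ for each pair $R$, and changes nothing else.

The element $M_\emptyset+M_{\{a\}}=\mu(A\cup\{a\})$ does not depend on $a$. Substituting one singleton at a time shows that $L=M_\emptyset+M_{\{a\}}+M_{\{b\}}$ does not depend on $a,b$. For every pair $R$,

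$$L+M_R=\mu(A\cup R)=L+M_{T\setminus R}.\tag{1}$$

Consider the sum of $m\circ\Phi$ over the subsets of $A\cup S$.

- If $|S|\in\{0,1,4\}$, it has the same terms as the sum of $m$.
- If $|S|=2$, it equals $L+M_{\tau S}=\mu'(A\cup S)$.
- If $|S|=3$, the pairs in $S$ comprise one member of each of the three partitions of $T$ into two pairs. So do their images under $\tau$. The sum contains $L$, so (1) lets us replace pairs by their complements one at a time. The sum is therefore unchanged.

In each case the sum is $\mu'(A\cup S)$. Since $\mu'$ is also twistable and $\Phi$ is an involution, $m\mapsto m\circ\Phi$ is a bijection between the mass functions of $\mu$ and those of $\mu'$. If $\chi$ is constant on $T$, the multisets $u(\chi(B))$ and $u(\chi(\Phi B))$ coincide. Hence $\mathrm{XEU}_{m\circ\Phi}(\chi)=\mathrm{XEU}_m(\chi)$, which settles convention (a).

For convention (b), let $m$ and $m'$ be computed recursively from $\mu$ and $\mu'$. It suffices to prove $m'=m\circ\Phi$. The recursive mass of an event depends only on the restriction of the set function to that event, up to renaming the states. Twistability therefore gives $m(A\cup R)=m(A\cup(T\setminus R))$ for pairs $R$, and $m'(A\cup S)=m(\Phi(A\cup S))$ for $|S|\le2$.

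For $|S|\ge3$, use induction on $|A\cup S|$. By the observation about the three partitions, $m$ and $m'$ have the same multiset of values on the proper subsets of $A\cup S$. Also $\mu(A\cup S)=\mu'(A\cup S)$. The recursion thus returns the same mass. $\square$

From now on, $X$, $K_0$ and $\varepsilon$ are fixed and $N$ is large. By Chebyshev's inequality, the conditioning that defines $\Lambda_x$ discards probability at most $|F|/(6N\rho^4)=o(1)$. The indices of a group are exchangeable, so the mean of $\xi_i$ under $P_p$ is within $\rho^2$ of $\rho\hat p(y)$ for $i\in I_y$. Moreover, $p(y)\le-3\varepsilon$ implies $\hat p(y)\le-\varepsilon$. Once $\rho\le\varepsilon$, every test $D'$ with index in $I_y$ therefore satisfies

$$|P_p(D')-\tfrac12|\le\rho,\qquad\text{and}\qquad P_p(D')\le\tfrac12\ \text{ if }p(y)\le-3\varepsilon.\tag{2}$$

In particular, $P_\kappa\in\mathcal P_0$. We need two standard convexity facts.

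**Lemma 3.** *(i) If $M$ is even, every zero-sum vector in $[-1,1]^M$ is a convex combination of zero-sum sign vectors.*

*(ii) Let $\xi$ be a vector of independent signs with means in $[-\frac12,\frac12]$. Every set of sign vectors of probability greater than $\frac{11}{12}$ contains $\mathbb E\xi$ in its convex hull.*

*Proof.* (i) A vertex of this polytope has at least $M-1$ coordinates equal to $\pm1$. Their sum is odd, so the last coordinate is also $\pm1$.

(ii) Otherwise, some linear form $Z$ in $\xi-\mathbb E\xi$ is strictly positive on the set. Let $\sigma^2>0$ be its variance. A sign of mean $b$ has kurtosis $(1+3b^2)/(1-b^2)\le3$, so $\mathbb EZ^4\le3\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt3$. Since $Z$ is centered, Cauchy–Schwarz gives $\mathbb E|Z|\le2\sigma\Pr(Z<0)^{1/2}$. Thus $\Pr(Z<0)\ge\frac1{12}$, a contradiction. $\square$

The next lemma is in the spirit of Friedgut et al. [2002], who show that a nearly Boolean linear function is close to a constant or to a function of one coordinate. We prove the version we need directly.

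**Lemma 4.** *For every $\beta>0$ there is $\gamma>0$ such that the following holds for all large $N$. If $p\in K_0^*$, $C\subseteq\Omega_0$ and $\bar\mu_0(C)<P_p(C)+\gamma$, then some $C'\in\{\emptyset,\Omega_0\}\cup\{H_i:i\in I\}$ satisfies $\Lambda_x(C\triangle C')\le\beta$ for all $x$.*

*Proof.* Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\bar\mu_0(C)\le P_p(C)+o(1)$. We suppress the index of the sequence.

*Step 1: duality.* Let $c\in[0,1]$ be the maximum of $Q(C)$ over the probability measures on $\Omega_0$ under which every $\xi_i$ has mean at most zero. These measures belong to $\mathcal P_0$, so $c\le P_p(C)+o(1)$. Linear programming duality gives $\lambda_i\ge0$ such that

$$g(\xi):=c+\sum_i\lambda_i\xi_i\ge\mathbf 1_C(x,\xi)\qquad\text{on }\Omega_0.\tag{3}$$

Put $h(x)=c+\rho\sum_y\sum_{i\in I_y}\lambda_iy(x)$. Let $K^\circ$ consist of the measures $(1-\varepsilon)q+\varepsilon q'$, with $q\in K_0$ and $q'$ any probability on $X$. Every $y\in F$ has negative expectation under these measures, so

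$$r(h)\le c\qquad\text{for all }r\in K^\circ.\tag{4}$$

*Step 2: boundedness.* Let $\xi_i^0$ be independent unbiased signs, $Z=\sum_i\lambda_i\xi_i^0$ and $\sigma^2=\sum_i\lambda_i^2$. For fixed $x$, obtain the unconditioned signs $\xi_i$ by independently overwriting $\xi_i^0$, for $i\in I_y$, with the sign of $y(x)$ with probability $\rho|y(x)|$. Since $\mathbb E(\xi_i-\xi_i^0)^2\le2\rho$,

$$g(\xi)=h(x)+Z+Z_x',\qquad\mathbb E(Z_x')^2\le2\rho\sigma^2.$$

We claim that $\sigma\le4$. Assume $\sigma>0$. By (4), some $x$ has $h(x)\le1$. The Paley–Zygmund inequality and symmetry give $\Pr(Z\le-\sigma/2)\ge\frac3{32}$, whereas $\Pr(|Z_x'|\ge\sigma/4)\le32\rho$. Hence some point of $\Omega_0$ has $g\le1-\sigma/4$, and the claim follows from (3).

Consequently $Z_x'\to0$ in probability for every $x$. Since $\Pr(Z\le0)\ge\frac12$, (3) forces $h(x)\ge-1$ for large $N$. Applying (4) to $\hat\kappa$, whose masses are at least $\varepsilon/k$, then bounds $h$ above.

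*Step 3: the limit.* Pass to a subsequence along which $c$, $h$ and $p$ converge, and keep these letters for their limits. We may also assume that $Z$ converges in law to a symmetric variable $Z_\infty$. By Khintchine's inequality, all its moments converge too.

Put $S(z)=\{x:h(x)+z\ge1\}$. Apply the portmanteau theorem for closed sets to (3). It gives $h(x)+Z_\infty\ge0$ almost surely, and $\limsup\Lambda_x(C)\le\Pr(x\in S(Z_\infty))$. Therefore

$$c\le\mathbb E\,\hat p(S(Z_\infty)).\tag{5}$$

On the other hand, whenever $h+z\ge0$, (4) gives

$$c+z\ge\max_{r\in K^\circ}r(h+z)\ge\max_{r\in K^\circ}r(S(z))\ge\hat p(S(z)).\tag{6}$$

The last step is an equality if $S(z)$ is $\emptyset$ or $X$. Otherwise it is strict. Indeed, as $p\in K_0^*$, some $q\in K_0$ has $q(S(z))\ge p(S(z))$, and we can take $q'$ carried by $S(z)$.

Take expectations in (6) and compare with (5). Equality must hold almost surely. Thus $S(Z_\infty)\in\{\emptyset,X\}$ and

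$$c+Z_\infty=\hat p(S(Z_\infty))\in\{0,1\}\quad\text{almost surely.}$$

*Step 4: the possible limits.* As $Z_\infty$ is symmetric, there are three cases.

If $Z_\infty=0$ and $c=0$, then $S(0)=\emptyset$, so $\Lambda_x(C)\to0$ for all $x$.

If $Z_\infty=0$ and $c=1$, then $P_p(C)\to1$. Since $\hat p(x)\ge\varepsilon/k$, we get $\Lambda_x(C)\to1$ for all $x$.

Otherwise $c=\frac12$, $Z_\infty=\pm\frac12$ and $S(-\frac12)=\emptyset$. From $\sigma^2\to\frac14$ and $\mathbb EZ^4=3\sigma^4-2\sum_i\lambda_i^4\to\frac1{16}$, we get $\sum_i\lambda_i^4\to\frac1{16}$. The largest coefficient, say $\lambda_i$, therefore tends to $\frac12$, and the sum of the other squares tends to zero. So $g(\xi)-h(x)-\xi_i/2\to0$ in probability. Since $h(x)-\frac12<1$, (3) gives $\Lambda_x(C\setminus H_i)\to0$. Finally, $P_p(C)\ge\frac12-o(1)$ and $P_p(H_i)\to\frac12$, so $\Lambda_x(H_i\setminus C)\to0$ as well.

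Each case contradicts the choice of the sequence. $\square$

**Lemma 2** (Slack outside the tests).

*Proof.* Apply Lemma 4 with $\beta=\varepsilon/64$, and decrease $\gamma$ so that $\gamma\le\varepsilon/128$. Put $C=D\cap\Omega_0$. Since $P_p(D)=P_p(C)$ and $\bar\mu_0(D)\ge\bar\mu_0(C)$, we may assume that $C$ is $\beta$-close, in the sense of that lemma, to $\emptyset$, to $\Omega_0$ or to some $H_i$.

All measures in this proof give equal masses to the four tags of each quartet. Call $2P(D_i)-1$ the *load* of such a measure at $i$. The measure belongs to $\mathcal P_0$ exactly when all loads are nonpositive and $P(\Omega_0)\ge1-\varepsilon$.

*Preparation.* Fix an index $i$. For each $x$, fix $\xi_i=-1$ and apply Lemma 3(ii) to the other signs, using the vectors that yield a state of $\Omega_0$. Mix the resulting measures with weights $\hat\kappa(x)$. We obtain a measure $Q_i^-$ on $\Omega_0\setminus H_i$ whose load at each $i'\in I_y\setminus\{i\}$ is $\rho\hat\kappa(y)\le-\varepsilon\rho$.

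An *atom* is a point mass on $\Omega_0\cup\Omega_1$ or the uniform measure on a quartet. Let $\alpha$ be an atom, with load vector $a\in[-1,1]^I$. By Definition 5 and Balance, the group averages of $a$ lie in $[-2\rho,2\rho]$. Define

$$b_i=-1,\qquad b_{i'}=-a_{i'}/3+t_y\quad(i'\in I_y\setminus\{i\}),$$

where $t_y$ makes the sum of $b$ on $I_y$ zero. For large $N$,

$$|t_y|\le\frac{12\rho N+4}{3(6N-1)}\le\rho.$$

Lemma 3(i), applied to each group, gives a measure $\zeta$ on $\Omega_1$ with mean $b$. It gives no mass to $H_i$. Put

$$P_{i,\alpha}=\tfrac\varepsilon4\alpha+\tfrac{3\varepsilon}4\zeta+(1-\varepsilon)Q_i^-.$$

Its loads outside $i$ are at most $\varepsilon\rho(\frac34-(1-\varepsilon))\le0$, and $P_{i,\alpha}(D_i)=\frac\varepsilon4\alpha(D_i)<\frac12$. Hence $P_{i,\alpha}\in\mathcal P_0$.

*Case 1: $C$ is close to $\emptyset$.* Since $D$ is nonempty, some atom has $\alpha(D)\ge\frac14$. Then $\bar\mu_0(D)\ge\varepsilon/16\ge\beta+\gamma\ge P_p(D)+\gamma$.

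*Case 2: $C$ is close to $\Omega_0$.* For each $x$, apply Lemma 3(ii) to $\{\xi:(x,\xi)\in C\}$, and mix with weights $\hat\kappa(x)$. This gives a measure on $C$ with negative loads, so $\bar\mu_0(D)=1$.

*Case 3: $C$ is close to $H_i$.* Given $x$ and $\xi_i=1$, the state $(x,\xi)$ lies in $C$ with probability at least $1-2\beta-o(1)>\frac{11}{12}$. As above, we obtain a measure $Q^+$ on $C\cap H_i$ with negative loads outside $i$.

If $D$ lies in a test of index $i$, then $\bar\mu_0(D)\le\frac12$. The measure $(Q^++Q_i^-)/2\in\mathcal P_0$ shows that equality holds.

Otherwise, let $(T,j)$ be the block of $i$. Either $D$ contains a state outside $H_i\cup T$, or $|D\cap T|>|R_j|$. Take the atom containing that state in the first case, and the uniform measure on $T$ in the second. In both cases $\alpha(D)\ge\alpha(D_i)+\frac14$. Choose $w\in[0,\frac12]$ so that $P=wQ^++(1-w)P_{i,\alpha}$ has $P(D_i)=\frac12$. Then $P\in\mathcal P_0$, and

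$$P(D)\ge w+(1-w)\tfrac\varepsilon4\alpha(D)\ge\tfrac12+\tfrac\varepsilon{32}.$$

By (2), $P_p(D)\le\frac12+\rho+\beta$. So $P(D)\ge P_p(D)+\gamma$ once $\rho\le\varepsilon/128$. $\square$

We will use Lemma 2 through the following consequence. It holds because $P(D)\le\min\{1,P_p(D)+\eta\}$.

> $(\ast)$ Let $P=(1-\eta)P_p+\eta\pi$, where $p\in K_0^*$, $0\le\eta\le\gamma$ and $\pi$ is any probability measure. If $P(D)>\bar\mu_0(D)$, then $D$ lies in a test and $P(D)>\frac12$.

**Proposition 1** (All settings give the same XEU).

*Proof.* It suffices to compare settings $O$ and $O'$ that differ at one quartet $T$. Fix $A\subseteq\Omega\setminus T$. The set $\mathcal P_0$ is invariant under permutations of $T$, and $P_\kappa(T)=0$. Thus each of the two expressions in Definition 7, evaluated at $A\cup R$ with $R\subseteq T$, depends on $R$ only through $|R|$.

No test meets $T$ in three tags, so $A\cup R$ is never raised when $|R|=3$. The tests that meet $T$ in two tags are exactly those of block $(T,3)$. Hence, for a pair $R$, the event $A\cup R$ is raised exactly when $R$ is not one of the two firm pairs and a condition on $A$ alone holds. The two firm pairs are complementary, and $\tau$ exchanges the firm pairs of $O$ with those of $O'$. For $|R|\ne2$, being raised does not depend on whether $T$ is on.

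Taking complements, we see that $\mu_O$ is twistable at $T$ and that $\mu_{O'}=\mu_O\circ\Phi$. As $\varphi$ is constant on $T$, Lemma 1 applies. $\square$

For $G\subseteq F$, let $\Pi_G$ be the set of probability measures on $Y$ that give at least $2\delta$ to each state of $Y$, at most $\frac12$ to each firm test, and at most $\frac12+\delta$ to each loose test.

**Lemma 5.** *(i) Every loose test has probability $\frac12+\delta$ under some member of $\Pi_G$.*

*(ii) Some $\pi_G\in\Pi_G$ gives probability $\frac12-\delta/3$ to every firm test of every group $I_y$ with $y\notin G$.*

*Proof.* Choose a number $t(a)\in\{0,1\}$ for each tag $a$, and write $t(R)=\sum_{a\in R}t(a)$. Choose a number $e(T,j)\in[-1,1]$ for each block, with sum zero on every group. We first build a probability $\pi$ on $Y$, with all masses at least $2\delta$, such that

$$\pi(H_i\cup R)=\tfrac12+\delta\big[e(T,j)+t(R)-t(R_j)\big]\tag{7}$$

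for every test of block $(T,j)$.

Each state of $Y$ has a sign on each block, positive if it belongs to the reference tests of that block. By Balance, these signs sum to zero on every group. The states of $Y\cap\Omega_1$ realize every such pattern exactly once.

Give each tag $a$ the mass $(2+t(a))\delta$, and add the same mass to the state of $Y\cap\Omega_1$ with the opposite pattern. By Lemma 3(i), distribute a further mass $2\delta$ on $Y\cap\Omega_1$ with mean pattern $e$. Since $6\delta|Y|=1$, the remaining mass is at least $6\delta|Y\cap\Omega_1|-2\delta\ge2\delta|Y\cap\Omega_1|$. Spread it uniformly on $Y\cap\Omega_1$. The mean pattern of $\pi$ is then $2\delta e$, which proves (7).

(i) Let $H_i\cup R$ be a loose test of block $(T,j)$. Choose a pair $S\subseteq T$ that meets each of the two firm pairs once, as follows. If $j=3$, take $S=R$. If $j\le2$, take $S\supseteq R$ disjoint from $R_j$. This is possible because the tag in $R$ has two admissible partners, and $R_j$ excludes at most one.

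Let $t$ be the indicator of $S$ on $T$, and the indicator of the complementary pair on the other quartet of the same group. On the third block of each of these two quartets, put $e=t(R_3)-1$. These two numbers sum to zero. Put $t=0$ and $e=0$ everywhere else.

The bracket in (7) is now zero on all firm tests and at most one on all tests. It equals one on $H_i\cup R$.

(ii) For $y\in G$, put $t=0$ and $e=0$. For $y\notin G$, let $t$ be the indicator of $\{3,4\}$ on both quartets, and give the three blocks of each quartet the values $e=-\frac13,-\frac13,\frac23$. In these groups, the bracket in (7) equals $-\frac13$ on firm tests and is at most $\frac23$ on the others. $\square$

**Proposition 2** (Coherence).

*Proof.* We show that $\bar\mu_G$ is the upper envelope of

$$\mathcal P_G=\mathcal P_0\cup\{(1-\gamma)P_\kappa+\gamma\pi:\pi\in\Pi_G\}.$$

If $D$ is raised, it agrees on $Y$ with a loose test. Lemma 5(i) gives $\max_{\pi\in\Pi_G}\pi(D)=\frac12+\delta$, so the envelope has the required value.

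It remains to show that only raised events can exceed $\bar\mu_0$. Suppose $P=(1-\gamma)P_\kappa+\gamma\pi$ has $P(D)>\bar\mu_0(D)$. By $(\ast)$, $D$ lies in a test $D'$ and $P(D)>\frac12$. Since $P_\kappa(D')\le\frac12$, we have $\pi(D)>\frac12$, so $D'$ is loose. If $D$ missed a state of $D'\cap Y$, we would have $\pi(D)\le\frac12+\delta-2\delta$. Hence $D$ is raised. $\square$

**Proposition 3** (Projection of the core).

*Proof.* The core of $\mu_G$ consists of the probability measures bounded above by $\bar\mu_G$.

*The image is not much larger than $K$.* Let $P$ belong to the core, and let $q$ be its image. Every member of $\mathcal P_G$ gives at most $\varepsilon$ to $\Omega\setminus\Omega_0$ and at most $\frac12$ to each firm test. The same therefore holds for $P$. For $y\in G$, all reference tests of $I_y$ are firm. By Balance and Definition 5,

$$0\ge\frac1{6N}\sum_{i\in I_y}\big(2P(D_i)-1\big)\ge\rho\sum_{(x,\xi)\in\Omega_0}P(x,\xi)\,y(x)-\rho^2.$$

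Hence $q(y)\le\rho+\varepsilon\le2\varepsilon$.

Now let $g:X\to[0,1]$ and $c=\max_{p\in K}p(g)$. Round $(g-c)/2-3\varepsilon$ down to multiples of $\varepsilon$. The resulting function $y$ takes values in $[-1,1]$ and belongs to $G$. Thus $(q(g)-c)/2-4\varepsilon\le q(y)\le2\varepsilon$, that is, $q(g)\le c+12\varepsilon$.

*The image nearly contains $K$.* Put $\eta=\varepsilon\gamma\delta/(8k)$. This does not depend on $N$, so we may assume $\rho\le\eta\delta/3$. For $p\in K$, let

$$P=(1-\eta)P_p+\eta\pi_G.$$

Its image is within total variation distance $\varepsilon+\eta\le2\varepsilon$ of $p$. It remains to prove $P(D)\le\bar\mu_G(D)$ for every $D$.

We may assume $P(D)>\bar\mu_0(D)$. By $(\ast)$, $D$ lies in a test $D'$ and $P(D)>\frac12$. Since $P_p(D)\le\frac12+\rho$, we must have $\pi_G(D)>\frac12-\delta/3$. It follows that $D$ contains $D'\cap Y$, and that $D'$ is not a firm test of a group outside $G$. Nor is $D'$ a firm test of a group in $G$, since by (2) both $P_p$ and $\pi_G$ would then give it at most $\frac12$. So $D$ is raised.

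From $P_p(D)>\frac12-\eta$ and (2), we get $P_p(D'\setminus D)\le2\eta$. Also $P_\kappa\le(k/\varepsilon)P_p$. Therefore

$$P_\kappa(D)\ge\tfrac12-\rho-2k\eta/\varepsilon\ge\tfrac12-\eta-\gamma\delta/4.$$

Definition 7 now gives

$$\bar\mu_G(D)\ge\tfrac12+\tfrac34\gamma\delta-\eta\ge\tfrac12+2\eta\ge P(D).\qquad\square$$

None of the conditions imposed on $N$ depends on $K$ or $G$. One state space thus serves for all $K$, which completes the proof of Theorem 2.

# B PROOFS FOR SECTION 4 (OPTIMAL XEU-APPROXIMATIONS OF DECISION RULES)

**Theorem 3** (Least regret for continuous credal rules).

*Proof. Lower bound.* Fix a credal set $K$ on $U$. Let $X=U\times U$, and let $K_0$ consist of the laws whose two marginals belong to $K$. Both marginals of any member of $K_0^*$ belong to $K^*$.

We claim that the product $q\times p$ lies in $K_0^*$ whenever $q\in K$ and $p\in K^*$. Let $B\subseteq X$ have sections $B_a=\{b:(a,b)\in B\}$. Choose $q_a\in K$ with $q_a(B_a)\le p(B_a)$. By convexity of $K$, the law $(a,b)\mapsto q(a)q_a(b)$ belongs to $K_0$. It gives $B$ probability at most $(q\times p)(B)$, which proves the claim. By symmetry, $p\times q\in K_0^*$.

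For $j=1,2$, let $K_j$ consist of the members of $K_0^*$ whose $j$-th marginal belongs to $K$. These credal sets lie between $K_0$ and $K_0^*$. The sets of first and second marginals are $(K,K^*)$ for $K_1$, and $(K^*,K)$ for $K_2$.

Apply Theorem 2, and let $\chi,\chi'$ have the two coordinates of $\varphi$ as their utilities. Taking marginals does not increase $d$. As $\varepsilon_0\to0$, continuity shows that the values of $(\chi,\chi')$ tend to $(V(K),V(K^*))$ under $\mu_{K_1}$, and to $(V(K^*),V(K))$ under $\mu_{K_2}$.

An XEU rule of regret less than $|V(K)-V(K^*)|$ would, for small $\varepsilon_0$, strictly prefer $\chi$ in one problem and $\chi'$ in the other. But it returns the same pair of values in both. Taking the supremum over $K$ gives the lower bound.

*Upper bound.* Take $(W^*,\boxplus)=(\mathbb R,+)$ and $U^*=2^U$, identifying $x$ with $\{x\}$. Let $\mathbf f$ be union and $(V^*,\oplus)=(\mathbb R^{2^U},+)$. Let $w\otimes S$ be $w$ times the basis vector indexed by $S$.

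Summing the coordinates of $\mathrm{XEU}(\chi)$ over the subsets of $S$ gives $\mu_\chi(S)$. So $\mathrm{XEU}(\chi)$ determines $K_\chi^*$. Order the vectors that arise in this way by $V(K_\chi^*)$, and relate every other vector only to itself. If $V(K_\chi)>V(K_{\chi'})+\Delta^++\Delta^-$, then

$$V(K_\chi^*)\ge V(K_\chi)-\Delta^+>V(K_{\chi'})+\Delta^-\ge V(K_{\chi'}^*).$$

Finally, if $V$ is monotone under inclusion, one of $\Delta^+$ and $\Delta^-$ is zero. $\square$

**Corollary 1** (Converse of the representation theorem).

*Proof.* A representation has regret zero, so Theorem 3 gives $V(K)=V(K^*)$ for all $K$. Conversely, if this identity holds, the XEU rule just constructed is a representation. The value of an act is then $V(\operatorname{core}(\mu_\chi))$, which gives restricted uniformity. $\square$

**Theorem 4** (Optimality of the Choquet integral).

*Proof.* What remains is an elementary extremal computation. Its extremal law is the equal-revenue distribution, which produces the constant $1/e$ in the same way in Bergemann and Schlag [2008]. For $0\le b\le a_0$, put

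$$\psi(b)=\sum_{j<n}(a_j-a_{j+1})\min\{1,b/a_j\}.$$

The function $\psi(b)-b$ is piecewise linear, with breakpoints at the $a_r$, and vanishes at zero. For $r<n$, its value at $a_r$ is $a_r\sum_{j<r}(1-a_{j+1}/a_j)$. Its maximum is therefore $\Delta_U$.

*The Choquet integral has regret at most $\Delta_U$.* Suppose $V(K_\chi)=x_n-b$. By Markov's inequality, every $p\in K_\chi$ satisfies $p(\{x_0,\dots,x_j\})\le\min\{1,b/a_j\}$ for $j<n$. By coherence,

$$x_n-\mathrm{CEU}(\chi)=\sum_{j<n}(a_j-a_{j+1})\max_{p\in K_\chi}p(\{x_0,\dots,x_j\}).$$

This number lies between $b$ and $\psi(b)$. Hence $\mathrm{CEU}(\chi)\le V(K_\chi)\le\mathrm{CEU}(\chi)+\Delta_U$, which bounds the regret.

*Every XEU rule has regret at least $\Delta_U$.* Let $K$ consist of all laws of mean at least $x_n-b$, so that $V(K)=x_n-b$. Define $p$ by

$$p(\{x_0,\dots,x_j\})=\min\{1,b/a_j\}\qquad(j<n).$$

Consider an event with largest element $x_j$, where $j<n$. The law with mass $\min\{1,b/a_j\}$ at $x_j$ and the rest at $x_n$ belongs to $K$, and gives this event at least as much probability as $p$ does. An event containing $x_n$ has upper probability one. Thus $p\in K^*$.

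The mean of $p$ is $x_n-\psi(b)$, so $V(K)-V(K^*)\ge\psi(b)-b$. Theorem 3 gives the lower bound.

*The worst scale.* The case $n=1$ is immediate. For $1\le r<n$, put $z=(a_r/a_0)^{1/r}$. The inequality of arithmetic and geometric means gives

$$a_r\sum_{j<r}\Big(1-\frac{a_{j+1}}{a_j}\Big)\le a_0\,r z^r(1-z)\le\Big(\frac r{r+1}\Big)^{r+1}\le\Big(1-\frac1n\Big)^n.$$

Equality holds for $r=n-1$ when $x_n=1$ and $a_j=(1-1/n)^j$ for $j<n$. These maxima increase to $1/e$. $\square$
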